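# An Extreme of Information Combining with Infinitely Many Mass Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical extremes of information combining are erasure channels and binary symmetric channels. We exhibit a problem of the same kind that no channel with finite output solves. Among binary memoryless symmetric channels $a$ of capacity $C$, maximize the Bhattacharyya parameter $B(a\boxtimes a)$ of the check node convolution. For every sufficiently small $C>0$, the unique maximizer has infinitely many mass points. The $j$-th dyadic range of reliabilities contains $\Theta(j+e^{\kappa/C})$ of them, where $\kappa=(16G-\pi^2)/(8\ln 2)$ and $G$ is Catalan's constant. For $C$ close to $1$, the maximizer is the binary symmetric channel. For every check degree $d\ge2$ we also find the best constant in $1-B(a^{\boxtimes d})\ge\theta_dC^d$, and show that channels with a bounded number of mass points cannot approach it.

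## I. Setting

Extremes of information combining (EIC) bound the quality of a combined channel in terms of the quality of its components. We study the check node convolution $\boxtimes$ of binary memoryless symmetric (BMS) channels; see [2] for background. The channel $a\boxtimes a$ is also the "minus" transform of $a$ in polar coding [7].

### A. Notations

A BMS channel is a mixture of binary symmetric channels $\mathrm{BSC}(\epsilon)$. We identify it with the law $a$ of $x=(1-2\epsilon)^2\in[0,1]$. A BSC has one mass point, the erasure channel (BEC) has mass points at $0$ and $1$, and a channel with finite output has finitely many.

Write $H$ for the entropy, $C=1-H$ for the capacity, and $B(a)=\int\sqrt{1-x}\,da$ for the Bhattacharyya functional. The moments $\gamma_n=\int x^n\,da$ multiply under $\boxtimes$. As in [1],

$$1-B(a^{\boxtimes d})=\sum_{n\ge1}b_n\gamma_n^d,\qquad C(a)=\frac1{2\ln2}\sum_{n\ge1}\frac{\gamma_n}{n(2n-1)},\tag{1}$$

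where $b_n=\binom{2n}{n}/((2n-1)4^n)$. These coefficients satisfy $\sum b_nx^n=1-\sqrt{1-x}$, so they sum to $1$.

### B. Motivation

The original EIC theorems [3], [4] identify the BEC and the BSC as the extremal channels. Boczkowski [1] considers the nonlinear objectives $\Phi(\rho(a))=\sum_i\rho_i\Phi(a^{\boxtimes i})$, where $\Phi$ is $H$ or $B$ and $\rho=\sum_{i\ge1}\rho_iX^i$ is a polynomial. He proves two results.

- At fixed $\Phi(a)$, the BEC is a maximizer if $\rho$ is convex on the range of the moments.
- At fixed error probability, the BEC is a minimizer and the BSC a maximizer if $\rho$ is increasing on that range.

He also recalls that a linear objective under $m$ linear constraints has an optimizer with at most $m+1$ mass points. This principle underlies his numerical search for optimizers of nonlinear objectives. Problems with two constraints are solved in [5], [6], and the BEC and BSC are extremal for Gallager's function under the polar transforms [8].

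How far does this picture extend? Take $\rho=X^2$, which is both convex and increasing. Keep the objective $B$, but constrain $H$:

$$\text{MAX }\ B(a\boxtimes a)\qquad\text{s.t. }\ C(a)=C.\tag{P}$$

The standard inequalities $1-B\ge(\ln2)\,C$ (see [9]) and $C(a\boxtimes a)\ge C(a)^2$ give

$$1-B(a\boxtimes a)\ge(\ln 2)\,C^2\approx0.693\,C^2.$$

The BEC achieves $C^2$, and the BSC achieves about $0.961\,C^2$ for small $C$. I know of no earlier solution of (P).

## II. Results

Let $G=\sum_{n\ge0}(-1)^n(2n+1)^{-2}$, and put

$$\kappa=\frac{16G-\pi^2}{8\ln2}=0.8630\ldots,\qquad \frac{\ln2}{\kappa}=0.8031\ldots$$

For $j\ge0$ let $t_j=1-2^{-j}$ and $I_j=[t_j,t_{j+1})$.

**Theorem II.1.** *For every $C\in[0,1]$, problem (P) has a unique solution $a_C$, and*

$$1-B(a_C\boxtimes a_C)=\frac{\ln2}{\kappa}\,C^2+\Delta(C),\qquad\Delta(C)\ge0.$$

*There are absolute constants $C_0,c,K>0$ such that the following hold for $0<C\le C_0$.*

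1. *For every $j\ge0$, the number $N_j$ of support points of $a_C$ in $I_j$ satisfies*
$$c\,(j+e^{\kappa/C})\le N_j\le K\,(j+e^{\kappa/C}).$$
*In particular, $a_C$ has infinitely many mass points.*
2. *$c\,e^{\kappa/C}\le\ln(1/\Delta(C))\le K\,e^{\kappa/C}$.*

A restriction on the capacity is necessary.

**Proposition II.1.** *For all $C$ sufficiently close to $1$, the channel $a_C$ is a BSC.*

**Discussion.** Fix $0<C\le C_0$ and list the mass points of $a_C$ in $[0,1)$ in increasing order. Part 1 shows that the $i$-th one has crossover probability $\exp(-\Theta(\sqrt i))$ for large $i$. Even the points with $x<1/2$ are exponentially many in $1/C$. The constant $C_0$ is not computed here. Higher degrees are treated in Section IV.

The closest results on support size concern capacity-achieving inputs. Proving discreteness through an analytic optimality condition goes back to Smith [10]. Upper bounds by counting zeros appear in [11], and recent growth laws for the peak-constrained Gaussian channel in [12], [13]. We borrow both methods. Infinite discrete supports are known for unbounded inputs under a cost constraint [14]. Spacing governed by $\sqrt i$ is familiar from rational approximation [15].

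The main step below is an induction over scales. Many mass points on the first scales make the residual decay, and this decay forces many mass points on the next scale. The decay comes from a multiplier argument in the style of Rellich and Pohozaev.

## III. Proofs

The letters $c,K$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to such constants unless they carry a subscript.

### A. Preliminary observations

Define an infinite measure on $(0,1)$, and its moments, by

$$d\sigma=\frac{dx}{x\sqrt{1-x}},\qquad \beta_n=\int x^n\,d\sigma=\frac{4^n}{n\binom{2n}{n}}\quad(n\ge1).$$

Then $b_n\beta_n=1/(n(2n-1))$. With the inner product $\langle u,v\rangle=\sum b_nu_nv_n$, the formulas (1) become

$$1-B(a\boxtimes a)=\|\gamma\|^2,\qquad 2\ln2\cdot C(a)=\langle\beta,\gamma\rangle .$$

Put $J(x)=\sum b_n\beta_nx^n=2\sqrt x\operatorname{artanh}\sqrt x+\ln(1-x)$. The substitution $x=\sin^2\phi$ gives

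$$\|\beta\|^2=\int J\,d\sigma=4\int_0^{\pi/2}\Big(\operatorname{artanh}\sin\phi+\frac{\ln\cos\phi}{\sin\phi}\Big)d\phi=8G-\frac{\pi^2}2=4\kappa\ln2 .$$

Projecting $\gamma$ on the line spanned by $\beta$, we find for every channel of capacity $C$ that

$$1-B(a\boxtimes a)=\frac{\ln2}\kappa C^2+\Big\|\gamma-\frac C{2\kappa}\beta\Big\|^2.\tag{2}$$

The moment sequences of channels form a compact convex set for this norm, and the moments determine the channel. This proves the first sentence of Theorem II.1.

By (2), the ideal solution would be a multiple of $\sigma$, but $\sigma$ has infinite mass. For $0<\lambda\le1$, let $a=a^\lambda$ be the channel whose moment sequence is nearest to $\lambda\beta$. Put

$$r_n=\gamma_n-\lambda\beta_n,\qquad\delta=\delta(\lambda)=\|r\|.$$

Then $0<\delta\le\|\beta\|$. At fixed capacity, $\|\gamma-\lambda\beta\|^2$ and $\|\gamma\|^2$ differ by a constant, so $a^\lambda$ solves (P) at its own capacity. We work with $a^\lambda$, and let $N_j$ count its support points in $I_j$. We return to the parameter $C$ at the end.

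Define

$$\Psi(z)=\mu+\sum_{n\ge1}b_nr_nz^n,\qquad\mu=-\langle r,\gamma\rangle,$$

so that $\int\Psi\,da=0$. If $a$ is moved toward the point mass at $x$, the derivative of $\|r\|^2$ is $2\Psi(x)$. Hence

$$\Psi\ge0\text{ on }[0,1],\qquad\Psi=0\text{ on }\operatorname{supp}a,\qquad\Psi'=0\text{ on }(0,1)\cap\operatorname{supp}a.\tag{3}$$

Since $\sum b_n|r_n|\le\delta$ and $|\mu|\le\delta$, we have $|\Psi|\le2\delta$ on the unit disc $\mathbb D$. Also $\Psi\not\equiv0$, so every $N_j$ is finite.

The formula

$$\Psi(z)=\mu+\int\big(1-\sqrt{1-xz}\big)\,d(a-\lambda\sigma)(x)$$

extends $\Psi$ analytically to $\mathbb C\setminus[1,\infty)$. We have $|1-\sqrt{1-xz}|\le x|z|$ there, and $|1-xz|\ge|1-z|/2$ on $\mathbb D$. Therefore

$$|\Psi|\lesssim1+|z|\ \text{ off }[1,\infty),\qquad|\Psi'|\lesssim|1-z|^{-1/2},\quad|\Psi''|\lesssim|1-z|^{-3/2}\ \text{ on }\mathbb D.\tag{4}$$

For $f=\sum f_nz^n$ with real, absolutely summable coefficients, put

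$$\Lambda(f)=\sum_{n\ge1}f_nr_n=\int\big(f-f(0)\big)\,d(a-\lambda\sigma).\tag{5}$$

### B. The size of the residual

**Lemma III.1.** *For sufficiently small $\lambda$, $\ \ln(1/\delta)\asymp e^{1/(2\lambda)}$.*

*Proof.* Let $P_n$ be the Legendre polynomial on $[0,1]$ with $P_n(0)=1$, so that $|P_n|\le1$ on $[0,1]$. Let $\mathcal H_n=\sum_{i\le n}1/i$. The Christoffel–Darboux formula reads

$$P_{n-1}-P_n=\frac{2x}n\sum_{i<n}(2i+1)P_i .$$

It gives $\int_0^1(1-P_n)\,dx/x=2\mathcal H_n$. The polynomial $(1-P_n)/x$ has degree $n-1$. Orthogonality, and exactness of the Gauss rule with nodes $x_i$ and weights $v_i$, then give

$$\int_0^1(1-P_n^2)\frac{dx}x=2\mathcal H_n=\sum_{i=1}^n\frac{v_i}{x_i}.$$

*Upper bound on $\delta$.* The measure $\sigma$ is the sum of $\mathbf 1_{(0,1/2]}\,dx/x$ and a positive measure of mass $3\ln2$. Replace the first part by masses $v_i/x_i$ at the points $x_i/2$. This preserves the moments of orders $1,\dots,2n$, and changes the moment of order $l>2n$ by at most $2^{-l}$.

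Take the largest $n$ with $\lambda(2\mathcal H_n+3\ln2)\le1$. Multiply the new measure by $\lambda$ and put the missing mass at $0$. The result is a channel, so $\delta\le\lambda4^{-n}$.

*Lower bound on $\delta$.* Take the least $n$ with $2\lambda\mathcal H_n\ge1+\lambda$. By (5),

$$\Lambda(P_n^2)\ge-1+\lambda\int(1-P_n^2)\,d\sigma\ge\lambda .$$

The coefficients of $P_n^2$ are at most $e^{Kn}$ in size, and $|r_l|\le\delta/\sqrt{b_l}$. Hence $\delta\ge\lambda e^{-Kn}$.

In both cases $n\asymp e^{1/(2\lambda)}$. ∎

### C. Weighted energies

Integrals with no measure indicated are taken against normalized area on $\mathbb D$. Put

$$w=(1-|z|^2)^{-1/2},\qquad\omega=\sigma([|z|^2,1))=2\operatorname{artanh}\sqrt{1-|z|^2},\qquad D=2z\Psi''+\Psi'.$$

The two weights satisfy

$$(1-|z|)w\lesssim\omega\lesssim(1-|z|)(w+\omega),\qquad|z|\,\omega\lesssim w,\tag{6}$$

and $\omega\asymp(1-|z|)w$ for $|z|\ge1/2$.

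We have $\int|z|^{2n-2}w=\beta_n$ and $\int|z|^{2n-2}\omega=\beta_n/n$. Together with $n(2n-1)b_n\beta_n=1$, this gives

$$\Lambda(f)=\int f'\,\overline{\Psi'}\,(2w-\omega)=\int f'\,\overline D\,\omega\tag{7}$$

for every $f$ as in (5) with $|f'|\lesssim_f|1-z|^{-1/2}$. To justify (7), integrate termwise over $|z|<R$ and let $R\to1$. The integrals converge absolutely by (4). In the same way,

$$\int|\Psi'|^2w=\sum_{n\ge1}\frac n{2n-1}\,b_nr_n^2\in[\delta^2/2,\ \delta^2].\tag{8}$$

For an index $k\ge0$, write

$$\eta=2^{-k},\qquad t=1-\eta,\qquad s(z)=|1-tz|,\qquad\alpha(z)=|\arg(1-tz)|.$$

On $\mathbb D$ we have $\alpha<\pi/2$ and

$$\max(\eta,\ 1-|z|,\ |1-z|/2)\le s\le\min(2,\ \eta+|1-z|).$$

The energies we use are

$$X_p=\int|\Psi'|^2s^{-p}w<\infty,\qquad p\in\{7/4,\ 4\}.$$

They depend on $k$. All implied constants below are independent of $k$ and $\lambda$.

### D. Small energy forces mass points

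**Lemma III.2.** *For every $k\ge0$, $\ e^{K(N_k+1)}\ge\lambda\,2^{k/8}\,X_{7/4}^{-1/2}$.*

*Proof.* Write $N=N_k$. The map $y=\eta z/(1-tz)$ is increasing from $[0,1]$ onto $[0,1]$. On $\mathbb D$ it satisfies $|y|\le\eta|z|/s\le1$ and $|y'|=\eta/s^2$. It sends $I_k$ to an interval with endpoints

$$y_-=\frac t{1+t},\qquad y_+=\frac{1+t}{2+t},\qquad y_+-y_-\ge\frac16 .$$

Changing variables gives $y^2\,d\sigma=\sqrt\eta\,\chi(y)\,dy$, where

$$y\le\chi(y)=\frac y{\sqrt{(\eta+ty)(1-y)}}\le\frac1{\sqrt{1-y}}.$$

Let $y_0$ be the midpoint of $[y_-,y_+]$. Let $Q$ be the monic polynomial whose roots are the images of the $N$ support points in $I_k$. For an integer $L$, set

$$P(y)=(y-y_-)(y_+-y)\,\big(1-(y-y_0)^2\big)^L\,Q(y)^2 .$$

Then $P\ge0$ on $[y_-,y_+]$, and $-(143/144)^L\le P\le0$ on the rest of $[0,1]$.

Among monic polynomials of a given degree, the Legendre polynomial of an interval has the least $L^2$ norm on it. So the integral of $Q^2$ over $|y-y_0|\le1/24$ is at least $e^{-K(N+1)}$. Consequently

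$$\int_0^1P\chi\,dy\ge e^{-K(N+1)}(575/576)^L-2\,(143/144)^L .$$

Taking $L$ to be a large enough absolute multiple of $N+1$ makes this at least $e^{-K(N+1)}$, with a new $K$.

The function $f=y^2P(y)$ vanishes at $0$ and is nonpositive on $\operatorname{supp}a$. By (5),

$$\Lambda(f)\le-\lambda\sqrt\eta\;e^{-K(N+1)}.$$

On the other hand, $|f'|\le e^{K(N+1)}|z|\,\eta^2s^{-3}$ on $\mathbb D$. By (6), (7) and Cauchy–Schwarz,

$$|\Lambda(f)|\le e^{K(N+1)}X_{7/4}^{1/2}\Big(\eta^4\int s^{-17/4}w\Big)^{1/2}\lesssim e^{K(N+1)}X_{7/4}^{1/2}\,\eta^{5/8}.$$

The last step uses $s\ge\eta$ and $\int_{\{s\le u\}}w\lesssim u^{3/2}$. Comparing the two estimates proves the lemma. ∎

### E. Mass points push the energy toward the circle

**Lemma III.3.** *For every $\xi\in(0,1]$ there is an $m$, depending only on $\xi$, with the following property. If $N_j\ge m$ for $0\le j\le k$, then for $p\in\{7/4,4\}$:*

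- *(a) $\int|\Psi'|^2s^{-p-1}\omega\le\xi X_p$.*
- *(b) $\int|\Psi|^2s^{-p-2}(w+\omega)\le\xi X_p$.*
- *(c) $\int\alpha^2|\Psi'|^2s^{-p}w\le\xi X_p+\xi Z_p$, where $Z_p=\int\alpha^2|D|^2s^{1-p}\omega$.*
- *(d) Let $g$ be analytic on $\overline{\mathbb D}$ with real coefficients, and suppose $|g|\le s^{-p}$ and $|g'|\le8s^{-p-1}$. Then*
$$\Lambda(g\Psi)=2\int\operatorname{Re}g\;|\Psi'|^2w+O(\sqrt\xi)\,X_p .$$

*Proof.* Fix $\tau\in(0,1/8]$ and put $h(\phi)=\tau s(e^{i\phi})$. Call the set $\{z=|z|e^{i\phi}:1-|z|<h(\phi)\}$ the *layer*, and the rest of $\mathbb D$ the *core*.

*The core.* At a point $z$ of the core we have $s\le2(1-|z|)/\tau$. Choose $0\le j\le k$ with $2^{-j}\le s\le2^{1-j}$. Then $|1-t_jz|\le5\cdot2^{-j}$ and $1-|z|\ge\tau2^{-j-1}$, so

$$1-\Big|\frac{z-t_j}{1-t_jz}\Big|^2=\frac{(1-t_j^2)(1-|z|^2)}{|1-t_jz|^2}\ge\frac\tau{50}.$$

Thus the core is covered by the closed pseudo-hyperbolic discs $U_0,\dots,U_k$ with centers $t_j$ and radius $\sqrt{1-\tau/50}$. Each $U_j$ contains $I_j$.

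Take concentric discs $U_j\subset U_j'\subset U_j''$ whose radii are strictly increasing, less than $1$, and depend only on $\tau$. On $U_j''$ we have $s\asymp_\tau1-|z|\asymp_\tau2^{-j}$. In particular the overlap of these discs is bounded in terms of $\tau$.

By (3), $\Psi'$ has at least $m-1$ zeros in $U_j$. Divide by the corresponding Blaschke factors of $U_j'$, and then use the mean value inequality. For some $q=q(\tau)<1$ this gives

$$\sup_{U_j}|\Psi'|^2\le q^{2m-2}\sup_{U_j'}|\Psi'|^2\lesssim_\tau q^{2m}\,4^j\int_{U_j''}|\Psi'|^2 .$$

Since $\Psi$ has a zero in $U_j$, we also have $\sup_{U_j}|\Psi|\lesssim_\tau2^{-j}\sup_{U_j}|\Psi'|$. Finally, $\int_{U_j}(w+\omega/s)\lesssim_\tau2^{-3j/2}$. Summing over $j$,

$$Y:=\int_{\rm core}\big(|\Psi'|^2+|\Psi|^2s^{-2}\big)\,s^{-p}\,(w+\omega/s)\lesssim_\tau q^{2m}X_p .$$

*The layer.* Put $v=1-|z|$ and consider a radial segment $0<v\le2h(\phi)$. On it $|z|\ge1/2$. The functions $s$ and $\alpha$ vary by at most absolute factors along it; for $\alpha$, use $\sin\alpha=t|\operatorname{Im}z|/s$. Moreover,

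$$w\asymp v^{-1/2},\qquad\omega\asymp v^{1/2}\lesssim\tau sw .$$

Hence the left side of (a) is $\lesssim\tau X_p+Y$.

Hardy's inequality, applied to $F$ times a cutoff, gives

$$\int_0^h|F|^2v^{-1/2}dv\lesssim\int_0^{2h}|F'|^2v^{3/2}dv+\int_h^{2h}|F|^2v^{-1/2}dv .$$

The last integral is over a part of the core. We apply this on every radial segment, with two choices of $F$.

- Take $F=\Psi$ and use $v^{3/2}\lesssim\tau^2s^2w$. The left side of (b) is $\lesssim\tau^2X_p+Y$.
- Take $F=\Psi'$ and use $v^{3/2}\lesssim\tau s\omega$ and $|\Psi''|\le|D|+|\Psi'|$. The left side of (c) is $\lesssim\tau Z_p+\tau X_p+Y$.

Choosing first $\tau$ and then $m$ proves (a)–(c).

For (d), expand $(g\Psi)'$ in the first formula of (7). The term containing $g|\Psi'|^2\omega$ is $O(\xi)X_p$ by (a). The term containing $g'\Psi$ is $O(\sqrt\xi)X_p$ by (a), (b) and Cauchy–Schwarz. ∎

### F. Decay of the energy

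**Lemma III.4.** *There is an absolute constant $m$ such that, if $N_j\ge m$ for $0\le j\le k$, then $X_{7/4}\lesssim\delta$.*

*Proof.* Let $p=7/4$, and set

$$g=(1-tz)^{-p},\qquad V=(1-z)g,\qquad f=zV\Psi'+Mg\Psi ,$$

where $M\ge2$ is an absolute constant chosen below.

The sequences $nb_n\gamma_n$ and $nb_n\beta_n$ are nonnegative and nonincreasing. Hence $(1-z)z\Psi'$ has absolutely summable coefficients, and so does $f$. By (4), the formulas (7) apply to both terms of $f$.

*Upper bound on $\Lambda(f)$.* By (3) and (4), $f$ vanishes on $\operatorname{supp}a$, including at $0$ and $1$ if they belong to it. So

$$\Lambda(f)=-M\mu-\lambda\int(f-M\mu)\,d\sigma .$$

Integrate by parts, using $\Psi\ge0$ and $(g\sqrt{1-x})'\le pg/\sqrt{1-x}$:

$$\int xV\Psi'\,d\sigma=\int_0^1g\sqrt{1-x}\;\Psi'\,dx\ge-\mu-p\int xg\Psi\,d\sigma .$$

On $[1/2,1]$ we have $(M-px)g\Psi\ge0$, and this interval has finite $\sigma$-measure. On $[0,1/2]$, Cauchy's estimate gives $|g\Psi-\mu|\lesssim\delta x$. Since $|\mu|\le\delta$, we conclude that

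$$\Lambda(f)\le KM\delta.\tag{9}$$

*Positivity of $V$.* The arguments of $1-z$ and $1-tz$ have the same sign, and $\alpha\le\alpha_1:=|\arg(1-z)|<\pi/2$. Therefore

$$\operatorname{Re}V=|1-z|\,s^{-p}\cos(\alpha_1-p\alpha).$$

If $\alpha_1\le p\alpha$, the cosine is at least $\cos(3\pi/8)$. Otherwise it is at least $\frac2\pi(\frac\pi2-\alpha_1+p\alpha)$. In both cases it is $\gtrsim\cos\alpha_1+\alpha$. Since $|1-z|\cos\alpha_1\ge1-|z|$ and $|1-z|\ge s\sin\alpha$, we obtain

$$\operatorname{Re}V\gtrsim(1-|z|)\,s^{-p}+\alpha^2s^{1-p}.\tag{10}$$

*Lower bound on $\Lambda(f)$.* We have

$$(zV\Psi')'=\tfrac12VD+\big(\tfrac12V+zV'\big)\Psi',\qquad\big|\tfrac12V+zV'\big|\lesssim s^{-p}.$$

The integral $\int|V||D|^2\omega$ is finite by (4), so $Z_p$ is finite by (10). The second formula of (7) and the arithmetic–geometric mean inequality give

$$\Lambda(zV\Psi')\ge\frac14\int\operatorname{Re}V\,|D|^2\omega-K\int\frac{s^{-2p}}{\operatorname{Re}V}\,|\Psi'|^2\omega\ \ge\ c_1Z_p-K_1X_p .$$

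The last step uses (10), (6) and Lemma III.3(a) with $\xi\le1$. The constants $c_1,K_1>0$ are absolute.

Next, $\operatorname{Re}g=s^{-p}\cos(p\alpha)\ge s^{-p}(1-2\alpha^2)$. Parts (c) and (d) of Lemma III.3 give

$$\Lambda(g\Psi)\ge(2-K\sqrt\xi)\,X_p-4\xi Z_p .$$

Set $M=K_1+2$. Then choose $\xi$ so small that $K\sqrt\xi\le1$ and $4M\xi\le c_1$; this fixes $m$. Adding the two lower bounds yields $\Lambda(f)\ge2X_p$. Comparison with (9) finishes the proof. ∎

### G. Proof of Theorem II.1

*Lower bound on $N_k$.* Let $m$ be the constant of Lemma III.4. We argue by induction on $k$, assuming $N_j\ge m$ for all $j<k$.

We first note that $X_{7/4}\lesssim\delta$ at index $k$. For $k=0$ this follows from (8). For $k\ge1$ it follows from Lemma III.4 at index $k-1$, because passing to index $k$ decreases $s$ by at most a factor of $2$.

For small $\lambda$, Lemma III.2 now gives

$$N_k\ge c\big(k+\ln(\lambda^2/\delta)\big)-K,$$

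with constants independent of $k$. By Lemma III.1, for all $\lambda$ below an absolute threshold, the right side is at least $m$ and

$$N_k\gtrsim k+e^{1/(2\lambda)}.\tag{11}$$

This closes the induction and proves (11) for every $k$.

*Upper bound on $N_k$.* By (11), Lemma III.3 applies at every index, with any prescribed $\xi$, once $\lambda$ is small enough.

Take $p=4$ and $g=z^2(1-tz)^{-4}$. The function $g\Psi$ is nonnegative on $[0,1]$, and it vanishes at $0$ and on $\operatorname{supp}a$. Hence $\Lambda(g\Psi)\le0$.

Write $g=s^{-4}\zeta^2$ with $\zeta=z(1-t\bar z)/(1-tz)$. Then

$$|\zeta|=|z|,\qquad\operatorname{Im}\zeta=\frac{(1-t^2|z|^2)\operatorname{Im}z}{s^2}.$$

Using $1-t^2|z|^2\le2(\eta+1-|z|)$ and $|\operatorname{Im}z|\le|1-z|\le2s$, we get

$$s^4\operatorname{Re}g=|z|^2-2(\operatorname{Im}\zeta)^2\ \ge\ 1-K\,\frac{1-|z|}s-\frac{16\eta^2|1-z|^2}{s^4}.$$

The last fraction is at most $64$ everywhere. It is at most $1/4$ outside the set

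$$\mathcal R=\{z\in\mathbb D:\ \eta/8\le|1-z|\le32\eta\}.$$

By (6) and parts (a) and (d) of Lemma III.3,

$$0\ge\Lambda(g\Psi)\ge\Big(\frac32-K\sqrt\xi\Big)X_4-128\,\eta^{-4}\int_{\mathcal R}|\Psi'|^2w .$$

Fix a small absolute $\xi$. Since $X_4\ge\delta^2/32$ by (8), it follows that

$$\sup_{\mathcal R}|\Psi'|\gtrsim\eta^2\delta.\tag{12}$$

Now use the variable $u=\sqrt{1-z}$, which maps $\mathbb C\setminus[1,\infty)$ onto the right half-plane. By (4), $\Psi/(1+u)^2$ is bounded there by an absolute constant. The support points in $I_k$ give $N_k$ positive zeros $u_i\asymp\sqrt\eta$. Hence

$$|\Psi|\lesssim|1+u|^2\prod_i\Big|\frac{u-u_i}{u+u_i}\Big| .$$

For $z_0\in\mathcal R$, consider the disc $|z-z_0|\le|1-z_0|/2$. On it $|\arg u|\le\pi/3$ and $|u|\asymp\sqrt\eta$, so each factor of the product is at most an absolute constant $q<1$. Cauchy's estimate gives $\sup_{\mathcal R}|\Psi'|\lesssim q^{N_k}/\eta$. With (12) and Lemma III.1, we obtain

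$$N_k\lesssim k+\ln(1/\delta)\lesssim k+e^{1/(2\lambda)}.$$

*Return to the capacity.* Projection on a closed convex set is continuous, so $C(a^\lambda)$ is continuous in $\lambda$. Moreover,

$$C(a^\lambda)=\frac{\langle\beta,\lambda\beta+r\rangle}{2\ln2}=2\kappa\lambda+O(\delta).$$

By Lemma III.1, every sufficiently small $C>0$ equals $C(a^\lambda)$ for some small $\lambda$, and $\kappa/C=1/(2\lambda)+O(1)$. For this $\lambda$ we have $a_C=a^\lambda$, which proves part 1.

By (2), $\Delta(C)$ is the squared distance from the moment sequence of $a_C$ to the line $\mathbb R\beta$. Hence

$$\delta\big(C/(2\kappa)\big)^2\le\Delta(C)\le\delta(\lambda)^2 ,$$

and Lemma III.1 gives part 2. ∎

### H. Proof of Proposition II.1

Let $a$ be the point mass at $x_0=1-v$, with $v>0$ small. Define

$$\Psi(x)=\mu+1-\sqrt{1-x_0x}-\lambda J(x),\qquad\lambda=\frac{x_0}{2\sqrt{1-x_0^2}\,J'(x_0)},$$

where $\mu$ is chosen so that $\Psi(x_0)=0$. The choice of $\lambda$ gives $\Psi'(x_0)=0$.

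As $v\to0$ we have $J'(x_0)\sim\frac12\ln(1/v)$ and $J(1)-J(x_0)\sim vJ'(x_0)$. So $\lambda\to\infty$, which gives $\Psi(0)>0$ for small $v$. Also

$$\Psi(1)\sim\big(\sqrt2-1-8^{-1/2}\big)\sqrt v>0 .$$

The coefficients of $\Psi$ are $\mu$ and $b_n(x_0^n-\lambda\beta_n)$. The moment sequence $\beta_n$ is log-convex, so the indices $n\ge1$ with a positive coefficient form an interval. There are therefore at most three sign changes. By Descartes' rule for power series [16, Part Five], $\Psi$ has at most three zeros in $(0,1)$, counted with multiplicity. Their number is even, so the double zero at $x_0$ is the only one and $\Psi\ge0$.

For any channel $a'$ of the same capacity, with moments $\gamma'$, we get

$$\langle\gamma'-\gamma,\gamma\rangle=\int\Psi\,da'\ge0 .$$

Hence $\|\gamma'\|\ge\|\gamma\|$, and $a$ solves (P). ∎

## IV. Other Inequalities

At higher degrees we obtain the sharp constant and a weaker statement on mass points. For an integer $d\ge2$, put

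$$\theta_d=(2\ln2)^d\Big(\sum_{n\ge1}b_n\beta_n^{d/(d-1)}\Big)^{1-d}.$$

In particular $\theta_2=\ln2/\kappa$.

**Proposition IV.1.** *Every BMS channel satisfies $1-B(a^{\boxtimes d})\ge\theta_d\,C(a)^d$, and $\theta_d$ cannot be increased. For every $N$ there is a constant $\theta_{d,N}>\theta_d$ such that the inequality holds with $\theta_{d,N}$ for all channels with at most $N$ mass points.*

*Proof.* The inequality is Hölder's inequality applied to $2\ln2\cdot C(a)=\sum b_n\beta_n\gamma_n$. Its equality cases are the multiples of $\gamma_n^*=\beta_n^{1/(d-1)}$.

The function $\beta(u)=\int x^u\,d\sigma$ is a Beta integral, and

$$-(\ln\beta)'(u)=\int_0^\infty\frac{e^{-uv}}{1+e^{-v/2}}\,dv\qquad(u>0).$$

This is completely monotone, so every positive power of $\beta(u)$ is completely monotone too. By Bernstein's theorem, $\gamma^*$ is the moment sequence of a measure $\sigma_d$ on $(0,1]$.

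Restrict $\sigma_d$ to $[\xi,1]$, scale it to mass at most $1$, and put the remaining mass at $0$. The ratio $(1-B(a^{\boxtimes d}))/C(a)^d$ does not depend on the scaling. It tends to $\theta_d$ as $\xi\to0$, by monotone convergence. So $\theta_d$ is optimal.

Suppose the ratio tended to $\theta_d$ along channels with at most $N$ mass points. Normalize their moment sequences in $\ell^d(b)$ and pass to a weak limit. The limit attains equality in Hölder's inequality, so it is a positive multiple of $\gamma^*$.

The Hankel matrices $(\gamma_{i+j+1})_{0\le i,j\le N}$ of these channels are singular, so that of $\gamma^*$ would be singular too. But $\gamma_n^*$ tends to zero at a polynomial rate, so $\sigma_d$ has infinite support. Its Hankel matrices are therefore positive definite, a contradiction. ∎

## V. Convex Optimization and Finite Mixtures

Problem (P) maximizes a concave quadratic functional under one linear constraint. Theorem II.1 shows that the Carathéodory bound recalled in [1] has no finite analogue for such problems. This does not contradict the propositions of [1], which impose different constraints.

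The numerical method of [1] replaces $a\boxtimes a$ by $a_1\boxtimes a_2$ and optimizes each factor over two-point mixtures. For (P) this relaxation is not tight at small capacity. A BEC and a BSC of capacity $C$ give $1-B(a_1\boxtimes a_2)\sim(\ln2)C^2$, which is below the true optimum by the factor $\kappa$.

Two questions remain open here. One is the range of capacities for which $a_C$ has infinite support. The other is whether the maximizers for $d\ge3$ also have infinite support at small capacity.
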